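# Modal companions for four intuitionistic modal connectives: two relations are necessary and sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** The intuitionistic modal logics (IMLs) of Balbiani and Gencer have co-implication and four modal connectives $\lozenge,\square,\blacklozenge,\blacksquare$, all interpreted by one binary relation. Each of the fifteen ways of dividing these connectives into groups, with one relation per group, gives a Gödel translation into a fusion of tense $\mathbf{S4}$ with copies of $\mathbf K$. We prove that all IMLs have modal companions if and only if no group includes $\{\lozenge,\square\}$, $\{\lozenge,\blacklozenge\}$ or $\{\square,\blacksquare\}$. Thus one relation is not enough, and two are enough in exactly one way. For each of the ten groupings that fail, a consistent finitely axiomatized IML has an inconsistent translation, every IML but the minimal one shares its translation with continuum many IMLs without companions, and it is undecidable whether a finitely axiomatized IML has a companion.

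*Intuitionistic modal logics. Co-implication. Gödel translation. Modal companions. Degree of incompleteness. Undecidability.*

## 1 Introduction

A relational model for intuitionistic modal logic carries a preorder $\leq$ and a relation $R$. The usual necessity $\square$ and Wijesekera's possibility $\blacklozenge$ [14] inspect the $R$-successors of all points above the current one. Přenosil's possibility $\lozenge$ [12] inspects the $R$-successors of some point below it. Balbiani and Gencer [1] combine these with a fourth connective $\blacksquare$ and with co-implication. They define a family of IMLs in this language and prove completeness theorems for the least one, $\mathbf L_{\min}$, and for several of its extensions.

In their conclusion, they propose to study $\mathbf L_{\min}$ through an embedding into the fusion $\mathbf{S4_t}\otimes\mathbf K$ of tense $\mathbf{S4}$ and $\mathbf K$, following Wolter and Zakharyaschev [16]. Such an embedding is obtained by writing the truth conditions as classical modal formulas. It works for every IML determined by a class of frames. However, the strength of [16, 17], and of Wolter's treatment of co-implication [15], is that *every* logic, complete or not, is the fragment of a classical logic, called a modal companion. That theory gives each modal connective its own classical operator. In [1], four connectives share one relation. We determine how much sharing is possible.

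A *pattern* is a partition of $\{\lozenge,\square,\blacklozenge,\blacksquare\}$. It determines a translation with one relation per block. A pattern is *safe* if none of its blocks includes
$$\{\lozenge,\square\},\qquad\{\lozenge,\blacklozenge\}\qquad\text{or}\qquad\{\square,\blacksquare\}.$$
For a safe pattern, every IML has a companion (Proposition 4). For every other pattern, we prove the following.

- One axiom in one atom, added to $\mathbf L_{\min}$, gives a consistent IML whose translation is inconsistent (Proposition 10).
- Every IML other than $\mathbf L_{\min}$ has the same translation as $2^{\aleph_0}$ IMLs without companions (Proposition 11).
- It is undecidable whether a finitely axiomatized IML has a companion (Proposition 13).

So the embedding proposed in [1] does not extend to all IMLs. Among translations of this form, the only repair with two relations groups $\square$ with $\blacklozenge$ and $\lozenge$ with $\blacksquare$. The second result also limits how far the completeness theorems of [1] can be strengthened: $\mathbf L_{\min}$ is the only IML that does not share its frames with another IML (Proposition 12).

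A translation in which box and diamond share a relation goes back to Fischer Servi [7]. For her monadic setting, Bezhanishvili and Carai [2, 3] refuted the Blok–Esakia theorem and the existence of a greatest companion. Our results concern the existence of any companion at all.

Several of our tools are borrowed. The positive proof uses points made of a theory and a set of theories, as in [14], and the simulation of a monotone operator by normal ones, as in Kracht and Wolter [11]. The use of finite and cofinite sets to obtain incompleteness goes back to Thomason [13]. Proposition 11 is modelled on Blok's dichotomy [4], which Holliday and Litak [8] extended to incompleteness for completely additive algebras. Stretching a countermodel along a zigzag is a technique from tense logic, used by Kracht [10] and Chen [6].

Sections 2 and 3 present the logics and the translations. Section 4 treats the safe patterns. Sections 5 and 6 construct a formula and a family of general frames, which Sections 7 and 8 apply to the other patterns.

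We write $R(s)$ for the set of $R$-successors of $s$, and $-b$ for the complement of a set $b$. A subset of a preorder is *$\leq$-closed* if it is closed upwards. The largest $\leq$-closed subset of $b$ is $\operatorname{int}b$, and its least $\leq$-closed superset is $\operatorname{up}b$.

## 2 Syntax and semantics

### 2.1 Formulas and frames

Formulas are built from atoms with $\top,\bot,\vee,\wedge,\rightharpoonup,\leftharpoondown,\lozenge,\square,\blacklozenge,\blacksquare$. We abbreviate $A\rightharpoonup\bot$ by $\rceil A$, $A\leftharpoondown\top$ by $\lfloor A$, and $\lfloor\rceil A$ by $\nabla A$.

A *frame* $(W,\leq,R)$ is a nonempty preorder with a binary relation. Valuations assign $\leq$-closed sets to atoms. The connectives $\top,\bot,\vee,\wedge$ are evaluated pointwise, and:

- $s\models A\rightharpoonup B$ iff every $t\geq s$ that satisfies $A$ satisfies $B$;
- $s\models A\leftharpoondown B$ iff some $t\leq s$ satisfies $B$ and not $A$;
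- $s\models\lozenge A$ iff for some $t\leq s$, some point of $R(t)$ satisfies $A$;
- $s\models\square A$ iff for every $t\geq s$, every point of $R(t)$ satisfies $A$;
- $s\models\blacklozenge A$ iff for every $t\geq s$, some point of $R(t)$ satisfies $A$;
- $s\models\blacksquare A$ iff for some $t\leq s$, every point of $R(t)$ satisfies $A$.

All truth sets are $\leq$-closed. We use the same symbols for the induced operations on $\leq$-closed sets.

Two points are *neighbours* if they have a common lower bound. Thus $\nabla A$ holds at $s$ iff $A$ holds at a neighbour of $s$. A frame has *diameter at most $m$* if any two points are joined by at most $m$ steps between neighbours. In such a frame, if $A$ holds somewhere then $\nabla^mA$ holds everywhere. In any frame, if $A$ holds nowhere then $\nabla^m A$ holds nowhere.

### 2.2 Logics and general frames

In [1], an IML is a set of signed formulas that contains certain axioms and is closed under substitution and certain rules. The signed formula $(+,A)$ is true in a model if $A$ holds everywhere, and $(-,A)$ is true if $A$ holds nowhere. We need the following facts from [1, Sections 7–10].

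1. The axioms are valid in all frames, and the rules preserve truth in any given model. (Soundness is stated there for frames, but each rule can be checked within one model.)
2. If $\mathbf L$ is a consistent IML, then exactly the members of $\mathbf L$ are true in its canonical model. The only inconsistent IML is the set of all signed formulas.
3. The least IML $\mathbf L_{\min}$ consists of the signed formulas valid in all frames.

By Fact 2, $(-,A)\in\mathbf L$ iff $(+,\rceil A)\in\mathbf L$. We therefore identify $\mathbf L$ with $\{A:(+,A)\in\mathbf L\}$. This set is closed under modus ponens and $\square$-necessitation. Intersections of IMLs are IMLs, and $\mathbf L_{\min}\odot\Gamma$ denotes the least IML containing the set $\Gamma$.

A *general frame* $\mathfrak F=(W,\leq,R,\mathcal A)$ is a frame with a family $\mathcal A$ of $\leq$-closed sets, called *admissible*, that is closed under all the connectives. Let $\mathrm{Log}(\mathfrak F)$ be the set of formulas that hold everywhere under all valuations into $\mathcal A$.

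**Proposition 1.** *The consistent IMLs are exactly the sets $\mathrm{Log}(\mathfrak F)$.*

**Proof.** By Fact 1, $\mathrm{Log}(\mathfrak F)$ is an IML, and it omits $\bot$. Conversely, let $\mathbf L$ be consistent, and take as admissible the truth sets of formulas in its canonical model. Evaluating $A$ under an admissible valuation amounts to evaluating an instance of $A$ in that model. By Fact 2, the logic of this general frame is $\mathbf L$. $\dashv$

## 3 Translations and companions

Let $\pi$ be a pattern. A *$\pi$-frame* is a nonempty preorder with one binary relation $R_\beta$ for each block $\beta\in\pi$. *Classical formulas* use the Boolean connectives, the boxes $[\leq]$, $[\geq]$ and $[\beta]$ for $\beta\in\pi$, and the dual diamonds. They are evaluated under arbitrary valuations.

The classical formulas valid in all $\pi$-frames form the fusion $\mathbf S_\pi$ of $\mathbf{S4_t}$ with one copy of $\mathbf K$ per block. A *$\pi$-logic* is a normal extension of $\mathbf S_\pi$.

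The translation $\mathsf t$ commutes with $\top,\bot,\vee,\wedge$ and sends $p$ to $[\leq]p$. Its other clauses follow, where $\beta$ is the block of the connective being translated:
$$\begin{aligned}
\mathsf t(A\rightharpoonup B)&=[\leq](\mathsf tA\to\mathsf tB),&\mathsf t(A\leftharpoondown B)&=\langle\geq\rangle(\neg\mathsf tA\wedge\mathsf tB),\\
\mathsf t(\square A)&=[\leq][\beta]\mathsf tA,&\mathsf t(\lozenge A)&=\langle\geq\rangle\langle\beta\rangle\mathsf tA,\\
\mathsf t(\blacklozenge A)&=[\leq]\langle\beta\rangle\mathsf tA,&\mathsf t(\blacksquare A)&=\langle\geq\rangle[\beta]\mathsf tA.
\end{aligned}$$

A $\pi$-logic $\mathbf M$ is a *$\pi$-companion* of an IML $\mathbf L$ if $\mathbf L=\{A:\mathsf tA\in\mathbf M\}$. The *translation* $\tau_\pi\mathbf L$ of $\mathbf L$ is the least $\pi$-logic containing $\mathsf tA$ for all $A\in\mathbf L$. Clearly, $\mathbf L$ has a $\pi$-companion iff $\tau_\pi\mathbf L$ is one.

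The blocks of a safe pattern are singletons or pairs among $\{\square,\blacklozenge\}$, $\{\blacklozenge,\blacksquare\}$ and $\{\blacksquare,\lozenge\}$. Hence five of the fifteen patterns are safe. Only one of these has fewer than three blocks, namely $\{\{\square,\blacklozenge\},\{\lozenge,\blacksquare\}\}$.

Formulas of Section 2 can also be evaluated in $\pi$-frames, each connective using the relation of its block. Following [1], let $A^{\mathrm{tr}}$ result from $A$ by exchanging $\rightharpoonup$ with $\leftharpoondown$, $\top$ with $\bot$, $\vee$ with $\wedge$, $\lozenge$ with $\square$, and $\blacklozenge$ with $\blacksquare$. The *dual* of a model is obtained by reversing the preorder, complementing the valuation, and making the same exchanges in the pattern. Two immediate inductions give:

**Proposition 2.**

1. *In a $\pi$-frame, $\mathsf tA$ holds at $s$ under $V$ iff $A$ holds at $s$ under the valuation $p\mapsto\operatorname{int}V(p)$.*
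2. *$A$ holds at $s$ in a model iff $A^{\mathrm{tr}}$ fails at $s$ in the dual model.*

## 4 Existence of companions

Fix a general frame $(W,\leq,R,\mathcal A)$, and let $\mathcal B$ be the Boolean algebra of subsets of $W$ generated by $\mathcal A$. Every $b\in\mathcal B$ is a finite intersection of sets $-a\cup a'$, and a finite union of sets $-a\cap a'$, with $a,a'\in\mathcal A$. Since
$$\operatorname{int}(-a\cup a')=a\rightharpoonup a'\qquad\text{and}\qquad\operatorname{up}(-a\cap a')=a\leftharpoondown a',$$
both $\operatorname{int}b$ and $\operatorname{up}b$ belong to $\mathcal A$.

**Proposition 3.** *Let $\beta$ be a block of a safe pattern. There are maps $\gamma,\nu:\mathcal B\to\mathcal B$ such that:*

1. *$\gamma$ preserves finite unions, including the empty one;*
2. *$\nu(W)=W$, and $\nu(b)\subseteq\nu(b')\cup\gamma(b\setminus b')$ for all $b,b'\in\mathcal B$;*
3. *for $a\in\mathcal A$, each connective in $\beta$ satisfies its equation among*
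$$\square a=\operatorname{int}(-\gamma(-a)),\quad\blacklozenge a=\operatorname{int}(-\nu(-a)),\quad\lozenge a=\operatorname{up}\gamma(a),\quad\blacksquare a=\operatorname{up}\nu(a).$$

**Proof.** It suffices to treat the three pairs.

*The pair $\{\square,\blacklozenge\}$.* Put $\gamma(b)=-\square\operatorname{int}(-b)$ and $\nu(b)=-\blacklozenge\operatorname{int}(-b)$. Items 1 and 3 and the equality $\nu(W)=W$ are immediate.

Suppose $s\notin\nu(b')\cup\gamma(b\setminus b')$. Then $s$ belongs to $\blacklozenge\operatorname{int}(-b')$ and to $\square\operatorname{int}(-b\cup b')$. The intersection of these two interiors is included in $\operatorname{int}(-b)$. Since $\square a\cap\blacklozenge a'\subseteq\blacklozenge(a\cap a')$, we get $s\in\blacklozenge\operatorname{int}(-b)$, that is, $s\notin\nu(b)$.

*The pair $\{\lozenge,\blacksquare\}$.* Put $\gamma(b)=\lozenge\operatorname{up}b$ and $\nu(b)=\blacksquare\operatorname{up}b$. The inclusion in Item 2 follows from $\operatorname{up}b\subseteq\operatorname{up}b'\cup\operatorname{up}(b\setminus b')$ and $\blacksquare(a\cup a')\subseteq\blacksquare a\cup\lozenge a'$. The rest is immediate.

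*The pair $\{\blacklozenge,\blacksquare\}$.* Put $\gamma(\emptyset)=\emptyset$, put $\gamma(b)=W$ for $b\neq\emptyset$, and put
$$\nu(b)=\blacksquare\operatorname{up}b\;\cap\;-\blacklozenge\operatorname{int}(-b).$$
Items 1 and 2 hold because $\nu$ is monotone and $\nu(W)=W$. For Item 3, note that $R(t)\subseteq b$ implies $t\in\nu(b)$.

We have $\nu(a)\subseteq\blacksquare a$. If $s\in\blacksquare a$, then some $t\leq s$ has $R(t)\subseteq a$, so $t\in\nu(a)$. Hence $\operatorname{up}\nu(a)=\blacksquare a$.

Likewise, $\blacklozenge a\subseteq-\nu(-a)$. If $s\notin\blacklozenge a$, then some $t\geq s$ has $R(t)\subseteq-a$, so $t\in\nu(-a)$. Hence $\operatorname{int}(-\nu(-a))=\blacklozenge a$. $\dashv$

**Proposition 4.** *If $\pi$ is safe, then every IML has a $\pi$-companion.*

**Proof.** The inconsistent $\pi$-logic is a companion of the inconsistent IML. So let $\mathbf L=\mathrm{Log}(W,\leq,R,\mathcal A)$, and choose $\gamma_\beta,\nu_\beta$ for each $\beta\in\pi$ by Proposition 3.

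Let $X$ be the set of ultrafilters of $\mathcal B$. Put $\widehat b=\{x\in X:b\in x\}$, and put $x\leq y$ iff $x\cap\mathcal A\subseteq y$. Then
$$\operatorname{up}\widehat b=\widehat{\operatorname{up}b}\qquad\text{and}\qquad\operatorname{int}\widehat b=\widehat{\operatorname{int}b}.\tag{1}$$
Indeed, the right-hand sides are $\leq$-closed. If $\operatorname{up}b\in y$, then $\{b\}\cup\{-a:a\in\mathcal A\setminus y\}$ has the finite intersection property, which gives some $x\leq y$ in $\widehat b$. If $\operatorname{int}b\notin x$, then $\{-b\}\cup(x\cap\mathcal A)$ has that property, which gives some $y\geq x$ outside $\widehat b$.

For $x\in X$, define
$$P_\beta(x)=\{y\in X:\gamma_\beta(b)\in x\text{ for all }b\in y\},\qquad N_\beta(x)=\{P_\beta(x)\cap\widehat b:\nu_\beta(b)\in x\}.$$
Since $\gamma_\beta$ preserves finite unions, the Jónsson–Tarski representation [9] gives that $P_\beta(x)$ meets $\widehat b$ iff $\gamma_\beta(b)\in x$. Since $\nu_\beta(W)=W$, the family $N_\beta(x)$ is nonempty.

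**Claim.** *Let $b,c_1,\dots,c_r\in\mathcal B$. Some $S\in N_\beta(x)$ is included in $\widehat b$ and meets every $\widehat{c_j}$ iff $\nu_\beta(b)\cap\bigcap_j\gamma_\beta(b\cap c_j)\in x$.*

From right to left, take $S=P_\beta(x)\cap\widehat b$. Conversely, let $S=P_\beta(x)\cap\widehat d$ be such a set, with $\nu_\beta(d)\in x$. From $S\subseteq\widehat b$ we get $\gamma_\beta(d\setminus b)\notin x$, so $\nu_\beta(b)\in x$ by Proposition 3(2). Moreover, $P_\beta(x)$ meets each $\widehat{b\cap c_j}$. This proves the claim.

Let $Y$ consist of the pairs $(x,\bar S)$ with $x\in X$ and $\bar S\in\prod_\beta N_\beta(x)$. Make it a $\pi$-frame by putting
$$(x,\bar S)\leq(y,\bar T)\iff x\leq y,\qquad(x,\bar S)\,R_\beta\,(y,\bar T)\iff y\in S_\beta.$$
Put $b^*=\{(x,\bar S):b\in x\}$. Since every $x$ occurs in $Y$, the map $b\mapsto b^*$ is a Boolean embedding. Let $\mathcal D$ be the Boolean algebra generated by the sets $b^*$ and $\langle\beta\rangle b^*$, for $b\in\mathcal B$ and $\beta\in\pi$.

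Every $Z\in\mathcal D$ is a finite union of sets of the form
$$b^*\cap\bigcap_\beta\Big([\beta]b_\beta^*\cap\bigcap_j\langle\beta\rangle c_{\beta,j}^*\Big).$$
The coordinates $S_\beta$ are chosen independently. So, by the claim, the projection of $Z$ to $X$ is $\widehat c$ for some $c\in\mathcal B$, which we denote by $\exists Z$. In particular,
$$\exists\langle\beta\rangle b^*=\gamma_\beta(b)\qquad\text{and}\qquad\exists[\beta]b^*=\nu_\beta(b).\tag{2}$$
The definitions of the relations, together with (1), give
$$\langle\beta\rangle Z=\langle\beta\rangle(\exists Z)^*,\qquad\langle\geq\rangle Z=(\operatorname{up}\exists Z)^*,\qquad[\leq]Z=(\operatorname{int}(-\exists(-Z)))^*.\tag{3}$$
Thus $\mathcal D$ is closed under all the classical modalities, and its $\leq$-closed members are exactly the sets $a^*$ with $a\in\mathcal A$.

By (2), (3) and Proposition 3(3), the map $a\mapsto a^*$ sends each connective to its translation. For example, if $\blacklozenge\in\beta$, then
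$$[\leq]\langle\beta\rangle a^*=(\operatorname{int}(-\exists[\beta](-a)^*))^*=(\operatorname{int}(-\nu_\beta(-a)))^*=(\blacklozenge a)^*.$$
Hence $\mathsf tA$ holds throughout $Y$ under all valuations into $\mathcal D$ iff $A\in\mathbf L$. The classical formulas with this property form a $\pi$-companion of $\mathbf L$. $\dashv$

## 5 Three test formulas

Let
$$C=\blacksquare\bot,\qquad D=\square\blacklozenge\top\wedge(\lozenge p\rightharpoonup\square p).$$
For $\heartsuit\in\{\square,\blacklozenge\}$, let
$$\begin{aligned}
F_\heartsuit&=\heartsuit(C\vee D)\wedge(\lozenge D\rightharpoonup C),\\
H_\heartsuit&=(C\rightharpoonup\heartsuit(C\vee D))\rightharpoonup\heartsuit(C\vee D),\\
E_\heartsuit&=(p\leftharpoondown F_\heartsuit)\vee(H_\heartsuit\leftharpoondown p).
\end{aligned}$$
Finally, let
$$E_\blacksquare=\lfloor(E_\blacklozenge^{\mathrm{tr}}),\qquad\Omega_m=\nabla^mE_\square\wedge\nabla^mE_\blacklozenge\wedge\nabla^mE_\blacksquare.$$

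The formula $E_\heartsuit$ holds somewhere exactly when $p$ fails to lie between $F_\heartsuit$ and $H_\heartsuit$. The implication $F_\blacklozenge\rightharpoonup H_\blacklozenge$ is a variant of axiom $(\mathbf F11^+)$ of [1]. When $\lozenge$ and $\heartsuit$ share a relation, the classical language contains a variable-free formula lying between $F_\heartsuit$ and $H_\heartsuit$, whatever the value of $p$.

**Proposition 5.** *If $\pi$ is not safe, there is a variable-free classical formula $e$ such that $\neg(\mathsf t\Omega_m)[e/p]\in\mathbf S_\pi$ for all $m$.*

**Proof.** Suppose first that a block $\beta$ contains $\lozenge$ and some $\heartsuit\in\{\square,\blacklozenge\}$. Write $\bigcirc$ for $[\beta]$ if $\heartsuit=\square$, and for $\langle\beta\rangle$ if $\heartsuit=\blacklozenge$. Put
$$e=[\leq](\mathsf tC\vee\bigcirc\mathsf tC).$$
We show that $\mathsf tF_\heartsuit\to e$ and $e\to\mathsf tH_\heartsuit$ are valid in all $\pi$-frames.

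Let $s\models\mathsf tF_\heartsuit$, and let $s'\geq s$ falsify $\mathsf tC$. Then $s'$ falsifies $\mathsf t(\lozenge D)$, so no $R_\beta$-successor of $s'$ satisfies $\mathsf tD$. As $s'\models\bigcirc(\mathsf tC\vee\mathsf tD)$, we get $s'\models\bigcirc\mathsf tC$. Hence $s\models e$.

Now let $s\models e$, and let $s'\geq s$ satisfy $\mathsf t(C\rightharpoonup\heartsuit(C\vee D))$. Consider any $s''\geq s'$. If $s''\models\mathsf tC$, then $s''\models\bigcirc(\mathsf tC\vee\mathsf tD)$ by the assumption on $s'$. Otherwise $s''\models\bigcirc\mathsf tC$, with the same conclusion. So $s'\models\mathsf t(\heartsuit(C\vee D))$. Hence $s\models\mathsf tH_\heartsuit$.

The truth set of $e$ is $\leq$-closed. When it is assigned to $p$, both disjuncts of $E_\heartsuit$ are therefore false everywhere.

In the remaining case, a block $\beta$ contains $\square$ and $\blacksquare$. Assign to $p$ the truth set of
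$$e=\langle\geq\rangle(\mathsf t(\blacklozenge\top)\wedge[\beta]\mathsf t(\blacklozenge\top)).$$
In the dual model, $\lozenge$ and $\blacklozenge$ share this relation. Since $C^{\mathrm{tr}}=\blacklozenge\top$, the value of $p$ there is the one chosen above for $\heartsuit=\blacklozenge$. So $E_\blacklozenge$ holds nowhere in the dual model. By Proposition 2, $E_\blacklozenge^{\mathrm{tr}}$ holds everywhere in the original model, and $E_\blacksquare$ holds nowhere.

In all cases, one conjunct of $\Omega_m$ is false everywhere. $\dashv$

**Proposition 6.** *Let $\pi$ not be safe, and let $\mathbf L'$ be an IML containing some $\Omega_m$. Then $\tau_\pi\mathbf L'$ is inconsistent, and $\tau_\pi(\mathbf L\cap\mathbf L')=\tau_\pi\mathbf L$ for every IML $\mathbf L$.*

**Proof.** The first assertion follows from Proposition 5 by substitution. For the second, let $B\in\mathbf L$ and let $q$ be an atom not occurring in $B$. Then $B\vee\Omega_m[q/p]\in\mathbf L\cap\mathbf L'$. Substituting $e$ for $q$ in its translation gives $\mathsf tB\in\tau_\pi(\mathbf L\cap\mathbf L')$. The other inclusion is obvious. $\dashv$

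## 6 A family of general frames

### 6.1 The core

Let $\Sigma=\mathbb N\times\{0,1\}\times\{1,2\}$. The *core* is the frame with the following points:

- $l_\sigma,w_\sigma,h_\sigma$ for $\sigma\in\Sigma$;
- $z_{j,0},z_{j,1}$ for $j\in\mathbb N$, which form *column $j$*;
- two further points $g,g'$.

The points other than $g$ and $g'$ are *inner*. The order is generated by
$$l_\sigma<w_\sigma<h_\sigma,\qquad z_{j,0}<z_{j,1},\qquad g<h_\sigma,\quad g<z_{j,1},\qquad l_\sigma<g',\quad z_{j,0}<g'.$$
For $\sigma=(k,i,\varepsilon)$, put
$$R(l_\sigma)=\{z_{k+\varepsilon,1}\},\qquad R(w_\sigma)=\{z_{k,i}\},\qquad R(h_\sigma)=\{z_{k+3-\varepsilon,0}\}.$$
If $j\geq2$, both points of column $j$ have the set of successors
$$T_j=\{w_{(k,i,\varepsilon)}:(k,i,\varepsilon)\in\Sigma,\ k\geq j-2\}.$$
The successors of the points of columns $0$ and $1$ are all the points $l_\sigma,w_\sigma,h_\sigma$. The points $g$ and $g'$ have no successors.

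Every point of the core is at most two steps between neighbours away from $g$.

The core is self-dual. For $\sigma=(k,i,\varepsilon)$, let $\bar\sigma=(k,1-i,3-\varepsilon)$. Then the exchanges
$$l_\sigma\leftrightarrow h_{\bar\sigma},\qquad w_\sigma\leftrightarrow w_{\bar\sigma},\qquad z_{j,0}\leftrightarrow z_{j,1},\qquad g\leftrightarrow g'$$
reverse $\leq$ and preserve $R$.

A frame *hosts* the core if three conditions hold:

- it contains the core as a substructure;
- $g$ and $g'$ have no successors in it;
- every point comparable with an inner point, and every successor of an inner point, belongs to the core.

A subset of such a frame is *stable* if its trace on each of the five families $(l_\sigma)$, $(w_\sigma)$, $(h_\sigma)$, $(z_{j,0})$, $(z_{j,1})$ is finite or cofinite.

**Proposition 7.** *In a frame hosting the core, the stable $\leq$-closed sets are closed under all the connectives.*

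**Proof.** The points comparable with $l_\sigma$, $w_\sigma$ or $h_\sigma$ lie in $\{l_\sigma,w_\sigma,h_\sigma,g,g'\}$. Those comparable with a point of column $j$ lie in that column or in $\{g,g'\}$. This settles the non-modal connectives.

Let $a$ be stable and $\leq$-closed. Let $a_0,a_1,a_w\in\{0,1\}$ be the values that its characteristic function takes at almost all $z_{j,0}$, $z_{j,1}$ and $w_\sigma$ respectively. Then $a_0\leq a_1$.

For almost all $\sigma=(k,i,\varepsilon)$, the successors of $l_\sigma$, $w_\sigma$ and $h_\sigma$ have the values $a_1$, $a_i$ and $a_0$. At $w_\sigma$, the connectives that look downwards therefore return $\max(a_1,a_i)=a_1$, and those that look upwards return $\min(a_i,a_0)=a_0$. Neither result depends on $i$. For almost all indices, the full list of values is:

| | $l_\sigma$ | $w_\sigma$ | $h_\sigma$ | $z_{j,0}$ | $z_{j,1}$ |
|---|---|---|---|---|---|
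| $\lozenge a$ | $a_1$ | $a_1$ | $a_1$ | $a_w$ | $a_w$ |
| $\square a$ | $a_0$ | $a_0$ | $a_0$ | $a_w$ | $a_w$ |
| $\blacklozenge a$ | $0$ | $a_0$ | $a_0$ | $0$ | $a_w$ |
| $\blacksquare a$ | $a_1$ | $a_1$ | $1$ | $a_w$ | $1$ |

All four sets are stable. $\dashv$

**Proposition 8.** *In a frame hosting the core, if $V(p)$ is stable, then each of $E_\square$, $E_\blacklozenge$, $E_\blacksquare$ holds somewhere.*

**Proof.** Among the inner points, $C$ holds exactly at the points $h_\sigma$ and $z_{j,1}$. The formula $\blacklozenge\top$ holds at every $w_\sigma$ and at no $l_\sigma$. Hence $\square\blacklozenge\top$ holds on column $j$ if $j\geq2$, and fails at both of its points otherwise.

For $j\geq2$, the formula $\lozenge p\rightharpoonup\square p$ holds at either point of column $j$ iff $p$ has a constant truth value on $T_j$. Here $g'$ is harmless, since it satisfies $\square p$.

The sets $T_j$ decrease, and $V(p)$ is stable. So there is $k\geq0$ such that a point of column $j$ satisfies $D$ iff $j\geq k+2$. In particular, $p$ has the same truth value at
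$$w^0=w_{(k,0,1)}\qquad\text{and}\qquad w^1=w_{(k,1,1)},$$
because both belong to $T_{k+2}$.

Let $\heartsuit\in\{\square,\blacklozenge\}$, and let $l^i<w^i<h^i$ be the chain through $w^i$. The unique successors of its three points are $z_{k+1,1}$, $z_{k,i}$ and $z_{k+2,0}$. Of these, only the last satisfies $D$. It follows that $\lozenge D$ fails at $w^i$ and that $\heartsuit(C\vee D)$ holds at $h^i$. Also, $C$ fails at $w^i$ and holds at $h^i$. Consequently, both
$$\lozenge D\rightharpoonup C\qquad\text{and}\qquad C\rightharpoonup\heartsuit(C\vee D)$$
hold at $w^i$.

Now $z_{k,1}$ satisfies $C$, whereas $z_{k,0}$ satisfies neither $C$ nor $D$. So $\heartsuit(C\vee D)$ holds at $w^1$ and fails at $w^0$. Therefore $w^1\models F_\heartsuit$ and $w^0\not\models H_\heartsuit$.

If $p$ fails at both points, then $w^1\models p\leftharpoondown F_\heartsuit$. If it holds at both, then $w^0\models H_\heartsuit\leftharpoondown p$. Either way, $E_\heartsuit$ holds somewhere.

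Finally, the dual model hosts a copy of the core, by self-duality, and its value of $p$ is stable. So $E_\blacklozenge$ holds at some point of the dual model. In the original model, $E_\blacklozenge^{\mathrm{tr}}$ fails at that point, and $E_\blacksquare$ holds there. $\dashv$

### 6.2 Gluing

Let $\mathfrak G=(W',\leq',R',\mathcal A')$ be a general frame, and let $U\in\mathcal A'$. Form the disjoint union of $\mathfrak G$ and the core, and put $g$ below every point of $U$. This is a frame hosting the core. Declare a $\leq$-closed set admissible if it is stable and its trace on $W'$ belongs to $\mathcal A'$. Call the result $\mathfrak G[U]$.

**Proposition 9.** *$\mathfrak G[U]$ is a general frame. If it has diameter at most $m$, then $\Omega_m\in\mathrm{Log}(\mathfrak G[U])$.*

**Proof.** Stability is preserved by Proposition 7. On $W'$, each connective acts as it does in $\mathfrak G$, with two exceptions. The set $U$ is added to $\blacksquare a$, and it is added to $a\leftharpoondown a'$ when $g\in a'\setminus a$. Thus traces on $W'$ stay in $\mathcal A'$. The second assertion follows from Proposition 8. $\dashv$

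## 7 Logics without companions

**Proposition 10.** *The IML $\mathbf L_{\min}\odot\{\Omega_4\}$ is consistent, and its translation is inconsistent for every pattern that is not safe. Consequently, all IMLs have $\pi$-companions if and only if $\pi$ is safe.*

**Proof.** The core has diameter at most $4$. By Propositions 7 and 8, its stable $\leq$-closed sets form a general frame validating $\Omega_4$. Now apply Propositions 1, 4 and 6. $\dashv$

The same failure occurs below every IML other than the least one.

**Proposition 11.** *Let $\pi$ not be safe. No other IML has the same translation as $\mathbf L_{\min}$. For every IML $\mathbf L\neq\mathbf L_{\min}$, there are $2^{\aleph_0}$ IMLs included in $\mathbf L$ that have the translation $\tau_\pi\mathbf L$ and have no $\pi$-companion.*

**Proof.** By Proposition 2, the $\pi$-frames whose relations $R_\beta$ all coincide validate $\tau_\pi\mathbf L_{\min}$. So an IML with this translation is valid in all frames, and it equals $\mathbf L_{\min}$ by Fact 3.

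Now let $A\in\mathbf L\setminus\mathbf L_{\min}$. By Fact 3, $A$ fails at a point $s_0$ of some model $(W,\leq,R,V)$. The *depth* of a formula is the maximal nesting in it of $\rightharpoonup$, $\leftharpoondown$ and the modal connectives. Let $n\geq1$ bound the depth of $A$, and let $N=2n+1$.

Order $\{0,\dots,N\}$ as a zigzag: $i\sqsubseteq i'$ iff either $i=i'$, or $i$ is even and $|i-i'|=1$. On $W_1=W\times\{0,\dots,N\}\times\{0,\dots,n\}$, put
$$\begin{aligned}
(s,i,d)\leq(s',i',d')&\iff s\leq s',\ i\sqsubseteq i',\ d'=d,\\
(s,i,d)\,R\,(s',i',d')&\iff sRs',\ i'=i,\ d'=d+1.
\end{aligned}$$

For $I\subseteq\{k\in\mathbb N:k>n\}$, let $W_I=\{u_k:k\in\mathbb N\}\cup\{v_k:k\in I\}$. Give it the discrete order and the edges $u_{k+1}Ru_k$, $v_kRu_k$ and $v_kRu_0$.

Let $\mathfrak G_I$ be the disjoint union of $W_1$ and $W_I$, with all $\leq$-closed sets admissible. Let $U$ consist of $W_I$ and the points $(s,N,d)$. It is $\leq$-closed because $N$ is odd. Put $\mathbf L_I=\mathrm{Log}(\mathfrak G_I[U])$.

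Every point of $\mathfrak G_I[U]$ is at most $N+1$ steps between neighbours away from $g$. With $m=2N+2$, Proposition 9 gives $\Omega_m\in\mathbf L_I$.

**Claim 1.** *$A\notin\mathbf L_I$.*

Let an atom $q$ hold at $(s,i,d)$ iff $s\in V(q)$, and nowhere outside $W_1$. This valuation is admissible. We show by induction on $B$ that if $B$ has depth at most $r$, $i+r\leq n$ and $d+r\leq n$, then $B$ holds at $(s,i,d)$ iff it holds at $s$.

Atoms and the connectives $\top,\bot,\vee,\wedge$ are immediate. In the other cases $r\geq1$, so $i,d<n$. Every point comparable with $(s,i,d)$ then has the form $(s',i',d)$ with $i'\leq i+1$. The first projection maps the points above $(s,i,d)$ onto those above $s$, and likewise for the points below. It also maps $R(s',i',d)$ onto $R(s')$. All the points involved satisfy the bounds for $r-1$, so the induction hypothesis applies.

In particular, $A$ fails at $(s_0,0,0)$. This proves Claim 1.

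Put $G_k=\square^{k+1}\bot\wedge\rceil\square^k\bot$ and $J_k=\lozenge G_k\wedge\lozenge G_0$.

**Claim 2.** *For $k>n$, the formula $J_k$ holds somewhere in $\mathfrak G_I[U]$ iff $k\in I$.*

An $R$-successor is an inner point of the core, a point of $W_1$, or some $u_j$. Each inner point starts an infinite $R$-path, so it falsifies $\square^{k+1}\bot$. Each point of $W_1$ satisfies $\square^{n+1}\bot$, hence $\square^k\bot$. Finally, $u_j\models G_k$ iff $j=k$.

So $u_k$ is the only $R$-successor satisfying $G_k$. Thus $\lozenge G_k$ holds exactly at $u_{k+1}$ and, if $k\in I$, at $v_k$. The formula $\lozenge G_0$ fails at the former and holds at the latter. This proves Claim 2.

By Proposition 6, $\tau_\pi(\mathbf L\cap\mathbf L_I)=\tau_\pi\mathbf L$. This logic contains $\mathsf tA$, while $A\notin\mathbf L\cap\mathbf L_I$. So $\mathbf L\cap\mathbf L_I$ has no $\pi$-companion.

It remains to distinguish these IMLs. Let $k\in I\setminus I'$. The formula $A\vee\nabla^mJ_k$ belongs to $\mathbf L$ because $A$ does, and to $\mathbf L_I$ by Claim 2. It does not belong to $\mathbf L_{I'}$, where the second disjunct holds nowhere and the first can be refuted. Hence $I\mapsto\mathbf L\cap\mathbf L_I$ is injective. $\dashv$

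**Proposition 12.** *$\mathbf L_{\min}$ is the only IML valid in all frames. Every other IML is valid in exactly the same frames as $2^{\aleph_0}$ IMLs.*

**Proof.** The first assertion is Fact 3. For the second, let $\pi$ be the pattern with one block. By Proposition 2, a frame validates $\mathbf L$ iff it validates $\tau_\pi\mathbf L$. Now apply Proposition 11. $\dashv$

## 8 Undecidability

We use a theorem of Chagrov: given a classical unimodal formula $\varphi$ and a variable-free unimodal formula $\psi$, it is undecidable whether $\psi\in\mathbf K\oplus\varphi$. See [5, Chapter 16] and [18, Section 4].

**Proposition 13.** *Let $\pi$ not be safe. It is undecidable, given a finite set $\Gamma$ of formulas, whether $\mathbf L_{\min}\odot\Gamma$ has a $\pi$-companion.*

**Proof.** Write unimodal formulas with $\bot$, implication and $\square$, and read implication as $\rightharpoonup$. Put $Q=\rceil\lfloor(\blacklozenge\top\vee\blacksquare\bot)$ and
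$$\mathbf L=\mathbf L_{\min}\odot\{\Omega_4,\quad Q\rightharpoonup\square Q,\quad Q\rightharpoonup(p\vee\rceil p),\quad Q\rightharpoonup\varphi,\quad\nabla^4(Q\wedge\rceil\psi)\}.$$
By Proposition 6, $\tau_\pi\mathbf L$ is inconsistent. So $\mathbf L$ has a $\pi$-companion iff $\mathbf L$ is inconsistent. We show that this happens iff $\psi\in\mathbf K\oplus\varphi$.

Suppose $\psi\in\mathbf K\oplus\varphi$, and consider the unimodal formulas $B$ with $Q\rightharpoonup B\in\mathbf L$. They include $\varphi$, the axiom of $\mathbf K$ and, thanks to $Q\rightharpoonup(p\vee\rceil p)$, all classical tautologies. They are closed under modus ponens. They are closed under substitution because $Q$ is variable-free, and under necessitation because $Q\rightharpoonup\square Q\in\mathbf L$.

Hence $Q\rightharpoonup\psi\in\mathbf L$. In a general frame for $\mathbf L$, the formula $Q\wedge\rceil\psi$ would hold nowhere, contrary to the last axiom. By Proposition 1, $\mathbf L$ is inconsistent.

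Suppose $\psi\notin\mathbf K\oplus\varphi$. Take a classical general frame $\mathfrak G$ that validates $\varphi$ and refutes $\psi$, and let $W'$ be its domain. With the discrete order, it is a general frame in our sense. The general frame $\mathfrak G[W']$ has diameter at most $4$, so it validates $\Omega_4$.

In $\mathfrak G[W']$, the formula $\blacklozenge\top\vee\blacksquare\bot$ fails exactly at the points $l_\sigma$ and $z_{j,0}$. Thus $\lfloor(\blacklozenge\top\vee\blacksquare\bot)$ holds exactly at the points of the core other than $g$, and $Q$ holds exactly on $W'$.

The points of $W'$ are maximal and their successors lie in $W'$. So unimodal formulas have their classical meaning there, and the other four axioms are valid too. Hence $\mathbf L$ is consistent. $\dashv$

## 9 Conclusion

For translations that transcribe the truth conditions of [1], the existence of companions for all IMLs is decided by three pairs of connectives. If each pair is kept apart, distinct IMLs have distinct translations. If one pair shares a relation, only $\mathbf L_{\min}$ is determined by its translation. We make no claim about translations of other forms.

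Two questions remain. For finite $\Gamma$, both $\mathbf L_{\min}\odot\Gamma$ and its translation are recursively enumerable, so the problem of Proposition 13 is in $\Pi^0_2$. We do not know whether it is $\Pi^0_2$-complete.

Our counterexamples also defeat all ten unsafe patterns at once. It would be interesting to know which of these patterns can be separated, in the sense that some IML has a companion for one and not for another.
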